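# A Double-Counting Proof of the 1/2-Approximation Bound for a Problem of Searching for a Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ageev, Kel'manov, Pyatkin, Khamidullin and Shenmaier gave an $\mathcal O(N^2(q+\log N))$-time 1/2-approximation algorithm for finding, among $N$ points of $\mathbb R^q$, a largest subset with bounded quadratic variation about its centroid. This note proves their theorem, for the same algorithm and all inputs, by counting the pairs of an optimal subset along a cycle.

**Outline.** Introduction. 1. Problem formulation and related results. 2. Problem complexity. 3. Approximation algorithm. Conclusion.

## Introduction

**The subject** of this note is the main theorem of Ageev et al. [1], which concerns a quadratic Euclidean subset-selection problem.

**The goal** is a simpler, self-contained proof of that theorem.

**The motivation** for the problem comes from data editing and cleaning [2], where one discards dissimilar objects and keeps as many as possible. The measure of dissimilarity is that of minimum sum-of-squares clustering (MSSC), applied to a single cluster.

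## 1. Problem formulation and related results

For a finite nonempty set $\mathcal Z\subset\mathbb R^q$ and a point $x\in\mathbb R^q$, write

$$\overline y(\mathcal Z)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}z,\qquad f(x,\mathcal Z)=\sum_{z\in\mathcal Z}\|z-x\|^2,\qquad F(\mathcal Z)=f(\overline y(\mathcal Z),\mathcal Z).$$

**Problem 1 (largest subset with bounded quadratic variation).**
*Given:* an $N$-point set $\mathcal Y\subset\mathbb R^q$ and $\alpha\in(0,1)$.
*Find:* a subset $\mathcal C\subseteq\mathcal Y$, as large as possible, with $F(\mathcal C)\le A$, where $A=\alpha F(\mathcal Y)$.

Call a nonempty subset *admissible* if it satisfies this constraint. Every singleton is admissible. Exchanging the objective and the constraint gives a closely related problem.

**Problem 2 ($M$-Variance).**
*Given:* an $N$-point set $\mathcal Y\subset\mathbb R^q$ and an integer $M$ with $1<M\le N$.
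*Find:* an $M$-point subset of $\mathcal Y$ that minimizes $F$.

### Known results

1. Problem 2 is strongly NP-hard (Kel'manov and Pyatkin, 2010). It has a 2-approximation algorithm (Kel'manov and Romanchenko, 2012) and a PTAS (Shenmaier, 2012). These results are surveyed in [1], and recent exact methods appear in [4].

2. Problem 1 has a polynomial-time 1/2-approximation algorithm [1]; see also [2, 3].

The proof of the second result in [1] is the simplest earlier proof I know. (I have not consulted the full texts of [2, 3].) It has three ingredients:

- a lemma showing that the point of an optimal subset nearest its centroid is a center with cost at most $2A$;
- an inequality for partial sums of a monotone sequence, which reduces this cost to $A$ by discarding the farther half of the points;
- a parity distinction, in which the center is removed and then restored when the optimum is odd.

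### The result of this note

The proof in Section 3 needs none of these ingredients. It assigns each pair of optimal points to at most one of its two ends. This produces half-size subsets whose *average* cost is already at most $A$, so there is no factor 2 to lose and recover.

The algorithm and theorem belong to [1], and the tools are classical. The two identities used go back to Huygens and Lagrange; the pairwise one is applied to Problem 2 in [4, Section 2]. Averaging over the points of a cluster as candidate centers is familiar from $k$-means [5]. For an odd number of points, the assignment of pairs is the standard cyclic decomposition of a complete graph into stars (see [6, 7] for such decompositions). What this note adds is the use of that assignment to analyze the algorithm.

## 2. Problem complexity

Ageev et al. [1] deduce from the hardness of Problem 2 that Problem 1 is strongly NP-hard when the dimension is part of the input. This explains the interest in approximation, but it is not used below.

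## 3. Approximation algorithm

### The idea of the algorithm

Each input point is tried as a substitute for the unknown centroid, and it collects its nearest neighbors for as long as the budget $A$ allows.

**Algorithm $\mathcal A$** (from [1]).

*Input:* $\mathcal Y$ and $\alpha$.

*Step 1.* Evaluate $A=\alpha F(\mathcal Y)$.

*Step 2.* For each $y\in\mathcal Y$, list the points of $\mathcal Y$ by nondecreasing squared distance from $y$, breaking ties arbitrarily.

*Step 3.* For each $y\in\mathcal Y$, let $\mathcal C^y$ be the longest initial segment of its list with $f(y,\mathcal C^y)\le A$.

*Step 4.* Let $\mathcal C_A$ be a largest one of the sets $\mathcal C^y$.

*Output:* $\mathcal C_A$.

### Two identities

For every finite nonempty $\mathcal Z\subset\mathbb R^q$ with centroid $c$, and every $x\in\mathbb R^q$,

$$f(x,\mathcal Z)=F(\mathcal Z)+|\mathcal Z|\,\|x-c\|^2, \tag{1}$$

$$\sum_{\{x,z\}\subseteq\mathcal Z}\|z-x\|^2=|\mathcal Z|\,F(\mathcal Z), \tag{2}$$

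where the sum in (2) runs over unordered pairs.

To get (1), expand $\|(z-c)-(x-c)\|^2$ and sum over $z\in\mathcal Z$. The cross terms cancel because $\sum_z(z-c)=0$. To get (2), sum (1) over $x\in\mathcal Z$ and divide by 2.

### Accuracy and running time

**Theorem 1.** *For every instance of Problem 1, Algorithm $\mathcal A$ returns an admissible subset of at least half the optimal cardinality. It uses $\mathcal O(N^2(q+\log N))$ arithmetic operations and comparisons.*

**Proof.** By (1), $F(\mathcal C^y)\le f(y,\mathcal C^y)\le A$ for each $y$, so the output is admissible.

Let $\mathcal C^*=\{z_1,\dots,z_m\}$ be an optimal subset, indexed in any order. Read the indices modulo $m$, as positions on a cycle. Let $\mathcal W_i$ consist of $z_i$ and the points less than half a turn ahead of it:

$$\mathcal W_i=\{z_{i+t}:\ 0\le t<m/2\},\qquad |\mathcal W_i|=\lceil m/2\rceil .$$

Two distinct points cannot each be less than half a turn ahead of the other. Hence each pair contributes its squared distance at most once to the left-hand sum below, and (2) gives

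$$\sum_{i=1}^m f(z_i,\mathcal W_i)\ \le\sum_{\{x,z\}\subseteq\mathcal C^*}\|z-x\|^2\ =\ m\,F(\mathcal C^*)\ \le\ mA .$$

So $f(z_i,\mathcal W_i)\le A$ for some $i$. Replacing $\mathcal W_i$ by the first $\lceil m/2\rceil$ points in the list of $z_i$ cannot increase this sum. Therefore $|\mathcal C_A|\ge|\mathcal C^{z_i}|\ge\lceil m/2\rceil$.

As for the **running time**, Step 1 costs $\mathcal O(qN)$. For each of the $N$ points $y$, Steps 2 and 3 cost $\mathcal O(qN)$ for the squared distances, $\mathcal O(N\log N)$ for sorting and $\mathcal O(N)$ for a running sum. Step 4 costs $\mathcal O(N)$. The total is $\mathcal O(N^2(q+\log N))$. ∎

### Example

The bound $\lceil m/2\rceil$ is attained for every $m\ge1$. Let $\mathcal Y$ be the standard basis of $\mathbb R^{m+1}$, and let $\alpha=1-\frac1{2m}$. All squared distances between distinct points equal 2, so (2) gives $F(\mathcal C)=|\mathcal C|-1$. Thus $A=m-\frac12$, and the optimal cardinality is $m$. The algorithm returns $M$ points, where $M$ is the largest integer with $2(M-1)\le m-\frac12$. That integer is $\lceil m/2\rceil$.

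## Conclusion

The guarantee of [1] follows from one count of pairs. The ratio 1/2 arises because each pair has two ends and is charged to at most one of them. By the example, a better ratio in unrestricted dimension would require a different algorithm, a question not addressed here.
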